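\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\title{Two observations suffice: exact distribution-free tests\\ of spherical symmetry in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Ghosh constructed exact distribution-free tests of spherical symmetry that are consistent with a fixed sample size as the dimension $d$ grows, provided that the inner products are unusually large or the coordinate scales are unequal. We construct tests with the same null distributions that are consistent in both of these cases. Our tests are also consistent against every sequence of alternatives with bounded fourth moments and uniformly $\beta$-mixing coordinates whose relative Wasserstein distance $\delta$ from the spherical distributions stays positive. Stationarity is not assumed. A rank version needs only two observations, while one is not enough for any test, and it remains consistent however the sample size grows. For a fixed sample size, the minimax separation rate in $\delta$ is $d^{-1/4}$ under independence and $(\log d)^{-1+o(1)}$ under geometric mixing, and the same test attains both. When the center is unknown, four observations suffice for consistency.
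\end{abstract}

\section{Introduction}

A distribution on $\R^d$, $d\ge2$, is spherically symmetric if every orthogonal transformation leaves it unchanged. For fixed $d$, tests of this hypothesis have been based on empirical distribution functions (Baringhaus, 1991), characteristic functions (Henze et al., 2014) and optimal transport (Huang and Sen, 2023).

In high dimension, most tests use the angles between observations. Zou et al.\ (2014) and Paindaveine and Verdebout (2016) studied averages of cosines or squared cosines. Pham (2026) found detection thresholds for the test based on the smallest angle. Jiang and Pham (2025) used the whole distribution of the angles and obtained minimax rates. Banerjee and Ghosh (2024a) compared the data with simulated spherical copies through a Gaussian kernel. All of these tests are rotation invariant, and their power has mainly been studied as the sample size $n$ diverges.

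Our starting point is the work of Banerjee and Ghosh (2024b), hereafter BG. They treat the high dimension, low sample size (HDLSS) regime of Hall et al.\ (2005), in which $n$ is fixed. Following Biswas et al.\ (2015), they read signs and ranks along a shortest path through an augmented sample. The resulting tests are exactly distribution-free, with the same null distribution in every dimension. Their HDLSS consistency theorem (Theorem 4.2, which combines Theorems 3.2 and 4.1) requires diverging standardized inner products or unequal coordinate scales. Both conditions fail for centered, weakly dependent coordinates with identity covariance, however non-spherical the distribution is. For growing $n$, they assume that the limiting mean of the normalized statistic differs from its null value.

We keep their null distribution, retain both of their HDLSS cases, and obtain consistency against general weakly dependent alternatives. The results are arranged as follows.

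\begin{itemize}
\item Section 2 introduces a score for pairs of vectors. It yields sign, runs and rank tests whose exact null distributions do not depend on $d$ (Theorem \ref{thm:null}).
\item Section 3 gives the main result (Theorem \ref{thm:main}). The tests are consistent under either condition of BG, and against all mixing alternatives that are separated from the null hypothesis in Wasserstein distance. The separation may shrink with $d$.
\item Section 4 shows that the number of observations is optimal, that the rate under independence is optimal, and that the rate under geometric mixing is optimal up to a factor $(\log\log d)^2$ (Theorem \ref{thm:lower}). It also shows that neither the tests of BG nor any rotation invariant test can have this consistency property (Theorem \ref{thm:blind}).
\item Section 5 treats an unknown center, without the central symmetry that BG assume for this purpose (Theorem \ref{thm:center}).
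\end{itemize}

Several ingredients have precedents. Sarkar et al.\ (2020) used coordinatewise dissimilarities to make graph-based two-sample tests sensitive to univariate marginals in the HDLSS regime. Zhan and Hart (2014) pooled kernel comparisons over many samples of fixed size, and Canonne et al.\ (2020) found the analog of the $d^{-1/4}$ scaling for binary product distributions. The idea that two independent copies reveal local distributions that one copy hides is related to the doubly-quenched convergence of Austin (2016). Passing from local distributions to a transport distance goes back to Ornstein (1974). Our quantitative version of that passage (Lemma \ref{lem:transport}) combines the inequality of Stam (1959) with the method of Otto and Villani (2000).

Section 6 lists limitations and open questions. Appendix A proves the theorems, using lemmas from Appendix B.

\section{Sign, runs and rank tests based on a new score}

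Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X\sim P$. Throughout, $P(\{0\})=0$. We write $x(j)$ for the $j$th coordinate of $x$ and $x[j,L]=(x(j),\dots,x(j+L-1))$ for a window of length $L$. The standard normal law on $\R^d$ is $\gamma_d$, and $Z\sim\gamma_d$ and $\xi\sim\gamma_1$ denote variables independent of everything else. The density and distribution function of $\xi$ are $\phi$ and $\Phi$.

As in BG, the spherical variant of $X_i$ is $X_i'=\|X_i\|U_i$, with $U_i$ independent and uniform on the unit sphere. We also randomize the lengths. With independent $\chi_d$ variables $\rho_i,\rho_i'$, put
\[
G_i=\rho_iX_i/\|X_i\|,\qquad G_i'=\rho_i'U_i .
\]
Then $G_i'\sim\gamma_d$ always, and $G_i\sim\gamma_d$ if $P$ is spherical.

\subsection{The score of a pair}

We use four maps from $\R^d\setminus\{0\}$ into Hilbert spaces. The first two correspond to the two cost functions of BG:
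\[
\Psi_1(x)=x/\|x\|,\qquad \Psi_2(x)=\big(x(j)^2/\|x\|^2-1/d\big)_{j\le d}.
\]
The third describes the univariate marginals. Let $b=\sqrt{\log d}$, $h=d^{-1/4}$ and $\lambda=\sqrt{1-h^2}$. For $u\in\R$, define $\psi(u)\in L^2[-b,b]$ and $\Psi_3$ by
\[
\psi(u)(t)=\frac{\Phi((t-\lambda u)/h)-\Phi(t)}{\sqrt{\phi(t)}},\qquad \Psi_3(x)=\big(\psi(x(j))\big)_{j\le d}.
\]
The weight $1/\phi$ is familiar from Wasserstein tests of normality (del Barrio et al., 1999). The fourth map describes windows. For $u\in\R^L$, let $g(u)\in L^2(\R^L)$ be the function $y\mapsto(L^2/\pi)^{L/4}e^{-L^2\|y-u\|^2/2}$, so that $\langle g(u),g(u')\rangle=e^{-L^2\|u-u'\|^2/4}$. Put
\[
\Psi_4(x)=\Big(L^{-3}\big\{g(x[j,L])-\E g(Z[j,L])\big\}\Big)_{1\le L\le\lceil\log d\rceil,\ 1\le j\le d-L+1}.
\]
Each $\Psi_r$ is continuous and satisfies $\E\Psi_r(Z)=0$. Define
\[
v_r(x)^2=\E\langle\Psi_r(x),\Psi_r(Z)\rangle^2,\qquad
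z_r(x,y)=\frac{\langle\Psi_r(x),\Psi_r(y)\rangle}{\max\{v_r(x),v_r(y)\}} .
\]
If the denominator vanishes, so does the numerator by continuity, and we set $z_r=0$. Large coordinates are recorded by $\tau(x)=d^{-1/2}\sum_j(|x(j)|-b)_+^2$. The score is the symmetric function
\begin{equation}
H(x,y)=\sum_{r=1}^4z_r(x,y)^2+\min\{\tau(x),\tau(y)\}.
\end{equation}
Since $\E z_r(x,Z)^2\le1$ and $\E(|\xi|-b)_+^2\le e^{-b^2/2}=d^{-1/2}$, we have
\begin{equation}\label{eq:tight}
\E H(x,Z)\le5\qquad\text{for every $d$ and every $x\ne0$.}
\end{equation}
So a pair containing a variant has a score of order one. For two original observations, the inner product of their features estimates a sum of squared local departures from normality. Departures at different coordinates therefore cannot cancel.

\subsection{String signs and sequential ranks}

A covering path visits exactly one of $G_i,G_i'$ for each $i$. Give the edge $\{x,y\}$ the cost $e^{-H(x,y)}$, and choose uniformly among the directed covering paths of least total cost. Let $S_i=1$ if the path visits $G_i$ and $S_i=0$ otherwise, and let $R_i$ be the position of index $i$ on the path. These are the string signs and ranks of BG for our cost. The \emph{sign test} rejects for large $\sum_iS_i$. The \emph{runs test} rejects when the signs form few runs along the path.

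With two observations, signs cannot give a $p$-value below $1/4$, so we also define a finer statistic. Fix an integer $B\ge1$ and draw independent $Z_{ik}\sim\gamma_d$. For $i=2,\dots,n$, let $V_i$ be the rank of $H(G_{i-1},G_i)$ among itself and $H(G_{i-1},Z_{i1}),\dots,H(G_{i-1},Z_{iB})$, with ties broken at random. The \emph{rank test} rejects for large $\sum_iV_i$. It involves no path optimization.

\begin{thm}\label{thm:null}
Let $P$ be spherically symmetric. For all $n,d\ge2$:
\begin{itemize}
\item[(a)] $S$ is uniform on $\{0,1\}^n$, $R$ is a uniform permutation, and they are independent;
\item[(b)] $V_2,\dots,V_n$ are independent and uniform on $\{1,\dots,B+1\}$.
\end{itemize}
\end{thm}

Each test rejects when its exact $p$-value is at most a fixed level $\alpha\in(0,1)$.

\section{Behavior of the tests in high dimension}

Let $\W$ be the quadratic Wasserstein distance for the Euclidean norm. When $\sigma^2=\E\|X\|^2/d$ is finite, we measure departure from the null hypothesis by
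\[
\delta(P)=\frac1{\sigma\sqrt d}\inf\{\W(P,Q):Q\text{ is spherically symmetric}\}.
\]
This is the smallest relative root mean square perturbation that makes $X$ spherical. It is invariant under scaling and rotation, and it vanishes exactly on the null hypothesis.

Fix $\kappa\ge3$ and a nonincreasing sequence $\beta(m)\to0$ with $\beta(0)=\beta(1)=1$. Let $\mathcal M_d(\kappa,\beta)$ be the class of laws with the following properties.
\begin{itemize}
\item[(A1)] $\E X(j)^4\le\kappa\sigma^4<\infty$ for all $j$.
\item[(A2)] For all $k,m\ge1$, the joint law of $(X(j))_{j\le k}$ and $(X(j))_{j\ge k+m}$ is within total variation distance $\beta(m)$ of the product of their laws.
\end{itemize}
Let $\mathcal I_d(\kappa)$ consist of the laws with independent coordinates that satisfy (A1). The laws in these classes need not be centered, stationary or continuous.

\begin{thm}\label{thm:main}
As $d\to\infty$, let $P=P_d$ satisfy any one of the following conditions.
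\begin{itemize}
\item[(C1)] $d(X_1^\top X_2)^2/(\|X_1\|^2\|X_2\|^2)\to\infty$ in probability.
\item[(C2)] For some $a>0$, the variables $W=d^{-a}\sum_jX_1(j)^2X_2(j)^2$ and $W'=d^{-a}\sum_jX_1(j)^2X_2'(j)^2$ differ from their means by $o_P(1)$, and $\liminf(\E W-\E W')>0$.
\item[(C3)] $P_d\in\mathcal M_d(\kappa,\beta)$ and $\liminf\delta(P_d)>0$.
\item[(C4)] $P_d\in\mathcal M_d(\kappa,\beta)$ with $\beta(m)=O(e^{-cm})$ for some $c>0$, and for all large $d$,
\[
\delta(P_d)\ge\frac{500}{c}\,\frac{(\log\log d)^2}{\log d}.
\]
\item[(C5)] $P_d\in\mathcal I_d(\kappa)$ and $d^{1/4}\delta(P_d)\to\infty$.
\end{itemize}
Then $H(G_1,G_2)\to\infty$ in probability, and the following hold.
\begin{itemize}
\item[(a)] For fixed $n\ge2$, $\P\{S=(1,\dots,1)\}\to1$. Hence the sign test is consistent if $2^n\ge1/\alpha$, and the runs test is consistent if $2^{n-1}\ge1/\alpha$.
\item[(b)] The rank test is consistent for every sequence $n=n_d$, bounded or not, with $(B+1)^{n-1}\ge1/\alpha$.
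\end{itemize}
\end{thm}

For instance, $n=2$ and $B=19$ suffice at the $5\%$ level. The tests use no knowledge of $\kappa$ or $\beta$, or of which condition holds.

Conditions (C1) and (C2) cover the two cases of Theorem 4.2 of BG. They write $\E W-\E W'$ in terms of the diagonal of the covariance matrix, which is the same quantity for the centered vectors considered in their proof. Conditions (C3)--(C5) are new.

\begin{rem}
The proof works with $\W(P,N(0,\sigma^2I))/(\sigma\sqrt d)\ge\delta(P)$, so this larger quantity may replace $\delta$ in (C3)--(C5). For i.i.d.\ coordinates with a fixed non-normal law, it is a positive constant. This proves consistency for uniform and Laplace coordinates, which BG study by simulation in their Examples 4.1 and 4.2. Also, the tests use only directions. The conclusions therefore persist when $X$ is multiplied by any positive random variable, however heavy its tails.
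\end{rem}

\begin{rem}
If $\beta(m)=0$ for some $m$, the same proof allows the bound in (C4) to be lowered to $60m\log\log d/\log d$.
\end{rem}

\begin{exa}\label{exa:parity}
Let $3$ divide $d$, and let $X$ consist of independent triples with density $\{1+\operatorname{sign}(u_1u_2u_3)\}\prod_{l=1}^3\phi(u_l)$. The coordinates are pairwise independent and standard normal, and their absolute values are mutually independent. This law satisfies (C3), as we verify in the proof of Theorem \ref{thm:blind}.
\end{exa}

\section{Optimality of the tests}

Theorem \ref{thm:main} allows arbitrary sequences $P_d$, so its conclusions hold uniformly over the separated classes. The next result gives the corresponding limits for all tests.

\begin{thm}\label{thm:lower}
Fix $n$. Consider any tests whose rejection probability under $\gamma_d$ is at most $\alpha$.
\begin{itemize}
\item[(a)] If $n=1$, the power is at most $\alpha$ against some $P\in\mathcal I_d(3)$ with $\delta(P)\ge\sqrt{2/\pi}$.
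\item[(b)] If $\varepsilon_d=O(d^{-1/4})$, the infimum of the power over $\{P\in\mathcal I_d(3):\delta(P)\ge\varepsilon_d\}$ has upper limit less than $1$.
\item[(c)] Consider the laws with standard normal marginals that satisfy (A2) with $\beta(2)=0$ and have $\delta(P)\ge1/(30\log d)$. The infimum of the power over these laws is at most $\alpha+o(1)$.
\end{itemize}
\end{thm}

Thus, for fixed $n\ge2$, uniformly consistent testing over $\{P\in\mathcal I_d(\kappa):\delta(P)\ge\varepsilon_d\}$, with $\varepsilon_d\to0$, is possible if and only if $d^{1/4}\varepsilon_d\to\infty$. Dependence of range one already makes the rate logarithmic.

A change of test was necessary for these results.

\begin{thm}\label{thm:blind}
For fixed $n$, every rotation invariant level $\alpha$ test has power at most $\alpha+o(1)$ in Example \ref{exa:parity}. So do the sign, runs, modified sign and modified runs tests of BG. The conclusions of Theorem \ref{thm:main} hold in this example.
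\end{thm}

\section{The case of an unknown center}

Suppose that $P$ has no atoms and that the center is unspecified. Following BG, we apply the tests to the differences $(X_{2i-1}-X_{2i})/\sqrt2$. To show that differencing preserves non-sphericity, BG assume that $P$ is centrally symmetric (their Lemma 6.1). In the mixing model, this assumption can be dropped.

\begin{thm}\label{thm:center}
Let $n\ge4$ and use the $\lfloor n/2\rfloor$ differences as the sample. If $P$ is spherically symmetric about some point, the conclusions of Theorem \ref{thm:null} hold. If the law of $X-\E X$ satisfies (C3), the conclusions of Theorem \ref{thm:main} hold. In both cases, $\lfloor n/2\rfloor$ replaces $n$.
\end{thm}

\section{Concluding remarks}

Under moment and mixing assumptions, two observations reveal any nonvanishing Wasserstein departure from spherical symmetry, and exact distribution-free calibration does not prevent its detection.

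Some questions remain. We have not closed the $(\log\log d)^2$ gap under geometric mixing. Our optimality statements concern fixed $n$. For growing $n$ we prove consistency only, and faster rates should be possible. Assumption (A2) refers to the given order of the coordinates. Since our tests ignore the lengths $\|X_i\|$, they cannot detect a law whose direction is uniform but dependent on its length. Finally, the weights in $H$ were chosen for the proofs, and we have not studied their finite-sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Austin, T. (2016). Additivity properties of sofic entropy and measures on model spaces. \emph{Forum Math. Sigma} 4.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.

Banerjee, B. and Ghosh, A. K. (2024a). A consistent test of spherical symmetry for multivariate and high-dimensional data via data augmentation. arXiv:2403.12491.

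Banerjee, B. and Ghosh, A. K. (2024b). Exact distribution-free tests of spherical symmetry applicable to high dimensional data. arXiv:2412.05608.

Baringhaus, L. (1991). Testing for spherical symmetry of a multivariate distribution. \emph{Ann. Statist.} 19.

Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2015). On some exact distribution-free one-sample tests for high dimension low sample size data. \emph{Statist. Sinica} 25.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2020). Testing Bayesian networks. \emph{IEEE Trans. Inform. Theory} 66.

del Barrio, E., Cuesta-Albertos, J., Matr\'an, C. and Rodr\'iguez-Rodr\'iguez, J. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Ann. Statist.} 27.

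Dembo, A., Cover, T. and Thomas, J. (1991). Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67.

Henze, N., Hl\'avka, Z. and Meintanis, S. (2014). Testing for spherical symmetry via the empirical characteristic function. \emph{Statistics} 48.

Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.

Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Ornstein, D. (1974). \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.

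Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. \emph{Bernoulli} 22.

Pham, T. (2026). Exact detection threshold of the packing test. arXiv:2608.00445.

Sarkar, S., Biswas, R. and Ghosh, A. K. (2020). On some graph-based two-sample tests for high dimension, low sample size data. \emph{Mach. Learn.} 109. arXiv:1806.02138.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

Zhan, D. and Hart, J. D. (2014). Testing equality of a large number of densities. \emph{Biometrika} 101.

Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. \emph{Biometrika} 101.
\par}

\appendix
\section{Proofs}

Whenever (A1) is assumed in an upper bound, we rescale so that $\sigma=1$. This changes neither the tests nor $\delta$. The letter $C$ denotes constants that depend only on $\kappa$.

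\subsection{Proofs for Sections 2 and 3}

\begin{proof}[\bf Proof of Theorem \ref{thm:null}]
All the $G_i,G_i',Z_{ik}$ are independent with law $\gamma_d$. Permuting the indices and swapping within pairs preserve their joint law. These operations act transitively on the possible values of $(S,R)$, and the randomly chosen optimal path is equivariant under them. This proves (a).

Condition on all variables with first index below $i$, including those used to break ties. The $B+1$ scores defining $V_i$ are then i.i.d., so $V_i$ is conditionally uniform. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We first show that $H(G_1,G_2)\to\infty$ in probability under each condition.

\emph{Condition (C1).} Here $v_1^2=1/d$, so $z_1(G_1,G_2)^2$ is exactly the quantity in (C1).

\emph{Condition (C2).} Put $A_i=\Psi_2(X_i)=\Psi_2(G_i)$, $Q=d^{-a}\|X_1\|^2\|X_2\|^2$ and $\zeta=\langle A_1,\Psi_2(U_2)\rangle$. Then
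\[
W=Q(\langle A_1,A_2\rangle+1/d),\qquad W'=Q(\zeta+1/d).
\]
Define $\zeta^*$ like $\zeta$, using an independent copy of $U_2$. The concentration of $W'$ gives $Q(\zeta-\zeta^*)=o_P(1)$.

Given $X_1,X_2$, the variable $\zeta$ has mean zero and variance $v^2=v_2(G_1)^2$. Its product with an independent $\chi_d^2$ variable has the law of $\sum_jA_1(j)(Z(j)^2-1)$, whose kurtosis is at most $15$. Multiplication by an independent factor cannot reduce kurtosis. Hence, conditionally, $\E\zeta^4\le15v^4$ and $\E(\zeta-\zeta^*)^4\le36v^4$. By the Paley--Zygmund inequality, $|\zeta-\zeta^*|\ge v$ with conditional probability at least $1/36$.

It follows that $Qv_2(G_1)=o_P(1)$, and by symmetry $Qv_2(G_2)=o_P(1)$. Chebyshev's inequality gives $Q\zeta=o_P(1)$. Thus $Q\langle A_1,A_2\rangle=\E W-\E W'+o_P(1)$, and $z_2(G_1,G_2)\to\infty$.

\emph{Condition (C3).} We use the quantities $q_L$ and $\bar\beta_d$ of \eqref{eq:q}. Choose $K\ge2$ with $5/K<\liminf\delta(P_d)$. Then choose $m$ so large that, with $L=Km$,
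\[
\beta(m)+2L^2e^{-L^2/4}\le c_0K^{-8}/2,
\]
where $c_0$ is the constant in Lemma \ref{lem:local}. By that lemma, \eqref{eq:local} fails for all large $d$. Hence $\liminf q_L>0$ for this fixed $L$. Since $\bar\beta_d\to0$, Lemma \ref{lem:window} gives $z_4(G_1,G_2)\to\infty$.

\emph{Condition (C4).} Put $\ell=\log\log d$, $m=\lceil9\ell/c\rceil$, $K=\lfloor\log d/(10m\ell)\rfloor$ and $L=Km$. Then $5/K\sim450\ell^2/(c\log d)$, so \eqref{eq:local} again fails for large $d$. Its first three terms are $o(K^{-8})$, because $\beta(m)=O((\log d)^{-9})$ and $L\sim\log d/(10\ell)$. Moreover, $(2L)^{L+1}\le d^{1/10}\log d$. Consequently
\[
L^{-6}q_L^2\ge d^{-1/5-o(1)},\qquad\text{while}\qquad\bar\beta_d^{1/2}=O(d^{-1/2}).
\]
Lemma \ref{lem:window} applies. If $\beta(m)=0$ for a fixed $m$, using that $m$ gives Remark 2.

\emph{Condition (C5).} Let $F_j$ be the distribution function of $\lambda X(j)+h\xi$. Put
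\[
\mu_j=\E\psi(X(j))=\frac{F_j-\Phi}{\sqrt\phi},\qquad\mu=(\mu_j)_{j\le d},\qquad T=\sum_j\E(|X(j)|-b)_+^2 .
\]
Write $[u]_b=\max\{-b,\min(u,b)\}$. Apply the triangle inequality for $\W$ along the laws of
\[
X(j),\quad[X(j)]_b,\quad[\lambda X(j)+h\xi]_b,\quad[\xi]_b,\quad\xi .
\]
The four squared distances are at most $\E(|X(j)|-b)_+^2$, $Ch^2$, $2\|\mu_j\|^2$ (Lemma \ref{lem:one}) and $d^{-1/2}$. Coupling the coordinates independently gives
\[
d\,\delta(P)^2\le\W(P,\gamma_d)^2\le C(T+\|\mu\|^2+\sqrt d).
\]
So $\max(T,\|\mu\|^2)/\sqrt d\to\infty$. By passing to subsequences, it is enough to treat the two cases separately.

If $\|\mu\|^2/\sqrt d\to\infty$, Lemma \ref{lem:marginal} gives $z_3(G_1,G_2)\to\infty$. Suppose that $T/\sqrt d\to\infty$. The variable $\tau(X_i)$ has mean $T/\sqrt d$ and variance at most $\kappa$, so it diverges. The function $\sqrt\tau$ is $1$-Lipschitz. Also $\|G_i-X_i\|=|\rho_i-\|X_i\||=O_P(1)$, because $\|X_i\|^2$ has mean $d$ and variance at most $\kappa d$. Thus $\tau(G_1)$ and $\tau(G_2)$ both diverge.

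\emph{Proof of (a).} By \eqref{eq:tight}, each admissible edge that contains a variant has score $O_P(1)$. With probability tending to one, each edge $\{G_i,G_j\}$ is therefore cheaper than every such edge. On this event, a path that contains variants becomes strictly cheaper when all of them are replaced by their originals. Hence $S=(1,\dots,1)$, and the two $p$-values are $2^{-n}$ and $2^{1-n}$.

\emph{Proof of (b).} For every $M>0$ and every $i$, \eqref{eq:tight} gives
\[
\P(V_i=B+1)\ge\P\{H(G_1,G_2)>M\}-5B/M .
\]
So this probability tends to one, uniformly in $i$. Along subsequences with bounded $n_d$, the $p$-value equals $(B+1)^{1-n}\le\alpha$ with probability tending to one. Along subsequences with $n_d\to\infty$, the average of the $V_i$ tends to $B+1$, whereas its critical value tends to $(B+2)/2<B+1$.
\end{proof}

\subsection{Proofs for Sections 4 and 5}

We need two lower bounds on $\delta$. Spherical laws with finite second moment are centered, so $\delta(P)\ge\|\E X\|/(\sigma\sqrt d)$. Next, suppose that $\|X\|\sim\chi_d$, and let $Q$ be spherical. Applying a common uniform rotation to an optimal coupling of $P$ and $Q$ shows that $\W(\gamma_d,Q)\le\W(P,Q)$. By the triangle inequality,
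\begin{equation}\label{eq:half}
\delta(P)\ge\W(P,\gamma_d)/(2\sqrt d)\qquad\text{if }\|X\|\sim\chi_d .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We bound the average power under a prior, as in Ingster and Suslina (2003).

(a) For $\omega\in\{-1,1\}^d$, let $P_\omega$ be the law of $(\omega_j|Z(j)|)_{j\le d}$. Its mean has norm $\sqrt{2d/\pi}$, so $\delta(P_\omega)\ge\sqrt{2/\pi}$. The average of the $P_\omega$ is exactly $\gamma_d$.

(b) Let $P_\omega=N(a\omega,I)$, with $a=2\varepsilon_d$ and $\omega$ uniform on $\{-1,1\}^d$. Then $P_\omega\in\mathcal I_d(3)$, and $\delta(P_\omega)\ge a/\sqrt{1+a^2}\ge\varepsilon_d$ for large $d$. The mixture of the $P_\omega^{\otimes n}$ has likelihood ratio
\[
\mathcal L=\prod_je^{-na^2/2}\cosh\Big(a\sum_iX_i(j)\Big).
\]
Write $\E_0$ for expectation under $\gamma_d^{\otimes n}$. Since $\log\cosh x\ge x^2/2-x^4/12$, we have $-\E_0\log\mathcal L\le dn^2a^4/4=O(1)$. If $p$ is the average Type II error, the data processing inequality gives $-\E_0\log\mathcal L\ge(1-\alpha)\log(1/p)-\log2$. So $p$ stays away from zero.

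(c) Let $L=\lceil\log_2d\rceil$ and $\vartheta(u)=2\pi\Phi(u)-\pi$, so that $\vartheta(\xi)$ is uniform on $(-\pi,\pi)$. For $\omega\in\{1,2\}^L$, put
\[
s_\omega(u)=\sin\Big(\sum_{l=1}^L\omega_l\vartheta(u_l)\Big),\qquad d\nu_\omega=(1+s_\omega)\,d\gamma_L .
\]
Integrating $s_\omega$ over any one coordinate against $\gamma_1$ gives zero, and $\int s_\omega s_{\omega'}\,d\gamma_L=\frac12\mathbf 1\{\omega=\omega'\}$. Let $P$ consist of $\lfloor d/L\rfloor$ independent blocks of this form, each with its own $\omega$, followed by independent standard normal coordinates.

Deleting one coordinate makes the rest of its block i.i.d.\ standard normal. Hence the marginals are standard normal and (A2) holds with $\beta(2)=0$. Since $s_\omega$ is odd, $\|X\|\sim\chi_d$. The function $s_\omega$ is $\sqrt{8\pi L}$-Lipschitz, and its means under $\nu_\omega$ and $\gamma_L$ differ by $1/2$. Thus $\W(\nu_\omega,\gamma_L)^2\ge1/(32\pi L)$. Squared distances add over independent blocks, so \eqref{eq:half} gives, for large $d$,
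\[
\delta(P)\ge\frac12\Big(\frac{\lfloor d/L\rfloor}{32\pi Ld}\Big)^{1/2}\ge\frac1{30\log d}.
\]
Choose the $\omega$'s independently and uniformly. The likelihood ratio of the resulting mixture for $n$ observations satisfies
\[
\E_0\mathcal L^2=\big[1+2^{-L}\{(3/2)^n-1\}\big]^{\lfloor d/L\rfloor}\le\exp\{(3/2)^n/L\}\to1 .
\]
So the total variation distance between the mixture and $\gamma_d^{\otimes n}$ tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:blind}]
Let $\nu$ be the law of one triple. Assumptions (A1) and (A2) hold with $\kappa=3$ and $\beta(2)=0$. Since $\|X\|\sim\chi_d$, \eqref{eq:half} gives $\delta(P)\ge\W(\nu,\gamma_3)/(2\sqrt3)>0$. So (C3) holds.

The rejection probability of a rotation invariant test, given the data, is a function of $(X_i^\top X_k)_{i\le k}$. This vector is a sum of $d/3$ i.i.d.\ vectors. The law $\nu$ has mean zero, identity covariance and a $\chi_3$ norm. Hence the summands have the same mean and the same nonsingular covariance as under $\gamma_d$. In both cases, a sum of $n$ summands has a density.

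Prokhorov's theorem states that standardized sums of i.i.d.\ vectors with finite nonsingular covariance converge to the normal law in total variation, provided that some partial sum has a density (see Bally and Caramellino, 2016). The two laws of the inner products are therefore $o(1)$ apart in total variation. This proves the first claim.

The sign and runs tests of BG are rotation invariant. Each modified test is a Bonferroni combination of one of these with a test that uses the data only through the $|X_i(j)|$. Those variables have exactly the same joint law as under $\gamma_d$. The union bound completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:center}]
Under the null hypothesis, the differences are i.i.d., spherical and almost surely nonzero. This gives the first claim.

For the second, assume that $\E X=0$ and $\sigma=1$. The law of a difference has $\sigma=1$ and belongs to $\mathcal M_d(4\kappa,\min\{1,2\beta\})$. For a law $\nu$ on $\R^L$, put $\Delta(\nu)=\|\int g\,d\nu-\int g\,d\gamma_L\|$. This is a bounded, weakly continuous function of $\nu$. It vanishes only at $\gamma_L$, since Gaussian convolution is injective.

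The proof under (C3) provides a fixed $L$ with $\liminf q_L>0$. So, for some $\eta>0$ and all large $d$, at least $\eta d$ windows of $X$ have their law in
\[
\mathcal K=\Big\{\nu:\ \nu\text{ is centered},\ \max_l\textstyle\int u_l^4\,d\nu\le\kappa,\ \Delta(\nu)\ge\eta\Big\}.
\]
This set is weakly compact. Let $\nu^*$ be the law of $(Y-Y')/\sqrt2$ for independent $Y,Y'\sim\nu$. By Cram\'er's theorem, independent summands of a normal vector are normal. Thus $\nu^*=\gamma_L$ forces a centered $\nu$ to equal $\gamma_L$. The continuous function $\nu\mapsto\Delta(\nu^*)$ therefore has a positive minimum on $\mathcal K$. Hence $\liminf q_L>0$ for the differences too. Lemma \ref{lem:window} shows that their score diverges, and (a) and (b) follow as before.
\end{proof}

\section{Auxiliary results}

\subsection{A criterion for divergence}

\begin{lemma}\label{lem:hilbert}
Let $r\in\{3,4\}$ and $\mu=\E\Psi_r(X)\ne0$. Let $\Gamma$ and $\Gamma_0$ be the covariance operators of $\Psi_r(X)$ and $\Psi_r(Z)$. Suppose that, with $\|\cdot\|_\HS$ the Hilbert--Schmidt norm,
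\[
\|\Gamma\|_\HS+\|\Gamma_0\|_\HS=o(\|\mu\|^2),\qquad\|\Psi_r(G_1)-\Psi_r(X_1)\|=o_P(\|\mu\|).
\]
Then $z_r(G_1,G_2)\to\infty$ in probability.
\end{lemma}

\begin{proof}
Write $\Psi_r(G_i)=M_i+N_i$ with $N_i=\Psi_r(X_i)-\mu$. Then $\|M_i-\mu\|=o_P(\|\mu\|)$, so $\langle M_1,M_2\rangle=(1+o_P(1))\|\mu\|^2$. Given $M_2$, the second moment of $\langle N_1,M_2\rangle$ is at most $\|\Gamma\|_\HS\|M_2\|^2=o_P(\|\mu\|^4)$. The same holds with the indices exchanged, and $\E\langle N_1,N_2\rangle^2=\|\Gamma\|_\HS^2$. So the numerator of $z_r$ is $(1+o_P(1))\|\mu\|^2$. For the denominator,
\[
v_r(G_i)=\|\Gamma_0^{1/2}(M_i+N_i)\|\le\|\Gamma_0\|_\HS^{1/2}\|M_i\|+\|\Gamma_0^{1/2}N_i\|=o_P(\|\mu\|^2),
\]
because $\E\|\Gamma_0^{1/2}N_i\|^2=\operatorname{tr}(\Gamma_0\Gamma)\le\|\Gamma_0\|_\HS\|\Gamma\|_\HS$.
\end{proof}

\subsection{From windows to Wasserstein distance}

Suppose that deleting any one of $K$ equal groups of coordinates leaves a standard normal vector. Resampling one group suggests a distance of order $\sqrt{d/K}$ from $\gamma_d$. The next lemma uses all the groups at once and obtains $\sqrt d/K$. The laws in the proof of Theorem \ref{thm:lower}(c), with $K=L$, show that this order is optimal.

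\begin{lemma}\label{lem:transport}
Let $Y\sim\nu$ on $\R^d$ with $\E\|Y\|^2=d$. Let $A_1,\dots,A_K$, $K\ge2$, be nonempty sets that partition the coordinates. Suppose that, for every $r$, the law of $Y_{A_r^c}$ is within squared Wasserstein distance $dK^{-4}$ of the standard normal law. Then $\W(\nu,\gamma_d)\le4\sqrt d/K$.
\end{lemma}

\begin{proof}
Let $Y^t=e^{-t}Y+\sqrt{1-e^{-2t}}Z$ have law $\nu_t$ and density $p_t$. Note that $\E\|Y^t\|^2=d$. Let $D(t)$ be the Kullback--Leibler divergence of $\nu_t$ from $\gamma_d$, and put
\[
I(t)=\E\|\nabla\log p_t(Y^t)+Y^t\|^2=\E\|\nabla\log p_t(Y^t)\|^2-d .
\]
For $0<s<t$, we use de Bruijn's identity, the speed bound of Otto and Villani (2000), and the inequality of Talagrand (1996):
\[
D'(t)=-I(t),\qquad\W(\nu_s,\nu_t)\le\int_s^t\sqrt{I},\qquad\W(\nu_t,\gamma_d)^2\le2D(t).
\]
We also use Stam's inequality (Stam, 1959; Dembo et al., 1991). It says that a smooth density $p$ on $\R^k$ with finite second moment and finite $J=\int\|\nabla\log p\|^2p$ has differential entropy at least $(k/2)\log(2\pi ek/J)$.

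Let $D_r(t)$ be the divergence of the law of $Y^t_{A_r^c}$ from the standard normal law. The transition laws from two points $x,y$ have divergence $\|x-y\|^2/\{2(e^{2t}-1)\}\le\|x-y\|^2/(4t)$. Joint convexity of the divergence, applied to an optimal coupling, gives
\[
D_r(t)\le\frac{dK^{-4}}{4t}\le a:=\frac d{4K^2}\qquad\text{for }t\ge t_0:=K^{-2}.
\]
The same argument shows that $D(t)$ is finite and tends to zero.

Put $d_r=|A_r|$ and $J_r=\sum_{j\in A_r}\E\{\partial_j\log p_t(Y^t)\}^2$. Apply Stam's inequality to the conditional density of $Y^t_{A_r}$ given $Y^t_{A_r^c}$, and average by Jensen's inequality. The chain rule for divergence yields
\[
D(t)-D_r(t)\le\frac{d_r}2\log\frac{J_r}{d_r}+\frac12\big(\E\|Y^t_{A_r}\|^2-d_r\big).
\]
The last terms sum to zero over $r$, and $\sum_rJ_r=I(t)+d$. By concavity of the logarithm,
\[
K\{D(t)-a\}\le\frac d2\log\Big(1+\frac{I(t)}d\Big),\qquad t\ge t_0 .
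\]
Let $t_1$ be the first time $t\ge t_0$ at which $D(t)\le a$. On $[t_0,t_1)$, the function $u=2K(D-a)/d$ is positive and $I\ge d(e^u-1)$. Therefore
\[
\W(\nu_{t_0},\nu_{t_1})\le\int_{t_0}^{t_1}\frac{-D'(t)}{\sqrt{I(t)}}\,dt\le\frac{\sqrt d}{2K}\int_0^\infty\frac{du}{\sqrt{e^u-1}}=\frac{\pi\sqrt d}{2K}.
\]
Finally, $\W(\nu,\nu_{t_0})^2\le2d(1-e^{-t_0})\le2d/K^2$ and $\W(\nu_{t_1},\gamma_d)^2\le2a$. The result follows because $\sqrt2+\pi/2+1/\sqrt2<4$.
\end{proof}

In the next two lemmas, $P\in\mathcal M_d(\kappa,\beta)$, $\sigma=1$ and $L\le\lceil\log d\rceil$. Put
\begin{equation}\label{eq:q}
\Delta_j=\|\E g(X[j,L])-\E g(Z[j,L])\|,\qquad q_L^2=\frac1d\sum_{j=1}^{d-L+1}\Delta_j^2,\qquad\bar\beta_d=\frac1d\sum_{m=0}^{d-1}\beta(m).
\end{equation}

\begin{lemma}\label{lem:local}
There is $c_0=c_0(\kappa)>0$ with the following property. If $L=Km$ for integers $K\ge2$ and $m\ge1$, and
\begin{equation}\label{eq:local}
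\beta(m)+L^2/d+2L^2e^{-L^2/4}+(2L)^{L+1}q_L\le c_0K^{-8},
\end{equation}
then $\delta(P)\le\W(P,\gamma_d)/\sqrt d\le5/K$.
\end{lemma}

\begin{proof}
Put $Y=(X+Z/L)/\sqrt{1+L^{-2}}$. Then $\E\|Y\|^2=d$, $\E\|X-Y\|^2\le d/L^2$ and $\E Y(j)^4\le C$. Also $Y$ satisfies (A2), since the added noise has independent coordinates.

Let $\epsilon_j$ be the total variation distance between the law of $Y[j,L]$ and $\gamma_L$, with $\epsilon_j=1$ for $j>d-L+1$. The density of $(X+Z/L)[j,L]$ is $L^{L/2}(4\pi)^{-L/4}\E g(X[j,L])$. The law $N(0,(1+L^{-2})I_L)$ puts mass at most $2Le^{-L^2/4}$ outside $[-L,L]^L$. Integrate the positive part of the normal density minus the former density, using the Cauchy--Schwarz inequality on this cube. This gives
\[
\epsilon_j\le2Le^{-L^2/4}+(2L)^L\Delta_j,\qquad j\le d-L+1 .
\]
Thus $\beta(m)+(L/d)\sum_{j\le d}\epsilon_j$ is at most the left side of \eqref{eq:local}.

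Divide $\{1,\dots,d\}$ into consecutive cells of length $m$, the last possibly shorter. Let $A_r$ be the union of the cells whose number is congruent to $r$ modulo $K$. Its complement consists of intervals $E_1,E_2,\dots$ of length less than $L$, separated by $m$ deleted coordinates. Let $j_l$ be the first index of $E_l$.

Couple $Y_{A_r^c}$ with a vector $Z^*$ one interval at a time. At step $l$, use a maximal coupling between the conditional law of $Y_{E_l}$ given $Y_{E_1},\dots,Y_{E_{l-1}}$ and the standard normal law. Then $Z^*$ is standard normal. By (A2), the vectors differ on $E_l$ with probability $p_l\le\beta(m)+\epsilon_{j_l}$. The fourth moment bound and two applications of the Cauchy--Schwarz inequality give
\[
\E\|Y_{A_r^c}-Z^*\|^2\le C\sum_l|E_l|\sqrt{p_l}\le Cd\Big(\beta(m)+\frac Ld\sum_j\epsilon_j\Big)^{1/2}\le C\sqrt{c_0}\,dK^{-4}.
\]
For small $c_0$, Lemma \ref{lem:transport} applies to $Y$. Hence $\W(P,\gamma_d)\le\sqrt d/L+4\sqrt d/K\le5\sqrt d/K$.
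\end{proof}

\begin{lemma}\label{lem:window}
If $L^{-6}q_L^2/\bar\beta_d^{1/2}\to\infty$ for some $L=L_d\le\lceil\log d\rceil$, then $z_4(G_1,G_2)\to\infty$ in probability.
\end{lemma}

\begin{proof}
We check Lemma \ref{lem:hilbert}. Here $\|\mu\|^2\ge dL^{-6}q_L^2$, so $d\bar\beta_d^{1/2}=o(\|\mu\|^2)$. Note that $d\bar\beta_d\ge1$.

Let $f=(f_{l,j})$ be an element of the target space of $\Psi_4$. The variable $\langle f_{l,j},g(X[j,l])\rangle$ is bounded by $\|f_{l,j}\|$. By (A2), its covariance with the corresponding variable at position $k$ is at most $2\beta((|j-k|-l+1)_+)\|f_{l,j}\|\|f_{l,k}\|$ in absolute value. Hence
\[
\operatorname{Var}\sum_j\langle f_{l,j},g(X[j,l])\rangle\le4(l+d\bar\beta_d)\sum_j\|f_{l,j}\|^2 .
\]
Summing standard deviations with the weights $l^{-3}$ shows that $\Gamma$ has operator norm at most $Cd\bar\beta_d$. Since $\operatorname{tr}\Gamma\le2d$, we get $\|\Gamma\|_\HS\le Cd\bar\beta_d^{1/2}$. The same bound holds for $\Gamma_0$.

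On $\R^l$, we have $\|g(u)-g(u')\|^2\le l^2\|u-u'\|^2/2$. Each coordinate lies in at most $l$ windows of length $l$, and $\sum_ll^{-3}/2<1$. So $\Psi_4$ is $1$-Lipschitz. Truncating $X(j)^2$ at $M$ and using (A1) and (A2) gives
\[
\E\big|\|X\|^2/d-1\big|\le2\kappa/M+2M\bar\beta_d^{1/2}.
\]
Take $M=\bar\beta_d^{-1/4}$. Since $\rho_1=\sqrt d+O_P(1)$, it follows that
\[
\|\Psi_4(G_1)-\Psi_4(X_1)\|^2\le(\rho_1-\|X_1\|)^2=O_P(d\bar\beta_d^{1/2}).\qedhere
\]
\end{proof}

\subsection{Independent coordinates}

The first lemma is a truncated form of a known weighted bound on $\W$ (see Bobkov and Ledoux, 2019). Recall that $[u]_b=\max\{-b,\min(u,b)\}$.

\begin{lemma}\label{lem:one}
Let $Y$ have a continuous, strictly increasing distribution function $F$. The squared Wasserstein distance between the laws of $[Y]_b$ and $[\xi]_b$ is at most $2\int_{-b}^b(F-\Phi)^2/\phi$.
\end{lemma}

\begin{proof}
For real $x,y$,
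\[
([x]_b-[y]_b)^2\le2\int_{-b}^b|t-y|\,\mathbf 1\{t\text{ lies between }x\text{ and }y\}\,dt .
\]
Put $x=F^{-1}(p)$ and $y=\Phi^{-1}(p)$, and integrate over $p\in(0,1)$. For fixed $t$, write $p_0=\Phi(t)$, $p_1=F(t)$ and $f=\phi\circ\Phi^{-1}$. After an integration by parts, the integral over $p$ equals $\int_{p_0}^{p_1}(p_1-p)/f(p)\,dp$. Since $f$ is concave and positive, $f(p)\ge f(p_0)(p_1-p)/(p_1-p_0)$ for $p$ between $p_0$ and $p_1$. So the integral is at most $(p_1-p_0)^2/\phi(t)$.
\end{proof}

\begin{lemma}\label{lem:marginal}
Let $P\in\mathcal I_d(\kappa)$, $\sigma=1$ and $\mu=\E\Psi_3(X)$. If $\|\mu\|^2/\sqrt d\to\infty$, then $z_3(G_1,G_2)\to\infty$ in probability.
\end{lemma}

\begin{proof}
We check Lemma \ref{lem:hilbert}. Let $Y_j=\lambda X(j)+h\xi$ have distribution function $F_j$. Put $e_j=F_j-\Phi$, so that $\mu_j=e_j/\sqrt\phi$. Note that $\Lambda:=\int_{-b}^b1/\phi\le Ce^{b^2/2}=C\sqrt d$.

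\emph{Covariances.} The operator $\Gamma$ is block diagonal, with blocks $\Gamma_j$. The function $\psi(X(j))$ is the conditional mean, given $X(j)$, of $t\mapsto(\mathbf 1\{Y_j\le t\}-\Phi(t))/\sqrt{\phi(t)}$. So $\Gamma_j$ is dominated, in the positive semidefinite order and hence in Hilbert--Schmidt norm, by the operator with symmetric kernel
\[
F_j(s)\{1-F_j(t)\}/\sqrt{\phi(s)\phi(t)},\qquad-b\le s\le t\le b .
\]
With $\Phi$ in place of $F_j$, this kernel is square integrable over $\R^2$. This follows from symmetry and the bounds $1-\Phi(t)\le C\phi(t)/(1+t)$ and $\int_0^t1/\phi\le C/\phi(t)$ for $t\ge0$. The two kernels differ by at most $(|e_j(s)|+|e_j(t)|)/\sqrt{\phi(s)\phi(t)}$. Thus $\|\Gamma_j\|_\HS\le C+2\sqrt\Lambda\|\mu_j\|$, and
\[
\|\Gamma\|_\HS^2+\|\Gamma_0\|_\HS^2\le C(d+\sqrt d\,\|\mu\|^2)=o(\|\mu\|^4).
\]

\emph{Rescaling.} We have $G_1=sX_1$ with $s=\rho_1/\|X_1\|=1+O_P(d^{-1/2})$. So $|s-1|\le\eta:=b/\sqrt d$ with probability tending to one. Whenever $|s-1|\le\eta$,
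\begin{equation}\label{eq:scale}
\|\psi(su)-\psi(u)\|^2\le\eta\int_{1-\eta}^{1+\eta}u^2\|\psi'(yu)\|^2\,dy .
\end{equation}
Let $w(t)=1/\phi([t]_b)$, and note that $\log w$ is $b$-Lipschitz. Differentiating $\psi$ and using $\phi\le1$, we get
\[
\|\psi'(yu)\|^2\le\frac1{h^2}\int_{-b}^b\frac{\phi((t-\lambda yu)/h)^2}{\phi(t)}\,dt\le\frac1h\E w(\lambda yu+h\xi).
\]
Take $d$ large and $|y-1|\le\eta$. If $|u|\le4b$, the last expectation is at most $e^{4b^2\eta}\E w(\lambda u+h\xi)\le2\E w(\lambda u+h\xi)$. If $|u|>4b$, then $|t-\lambda yu|\ge|u|/4$ on $[-b,b]$, and the first bound gives $u^2\|\psi'(yu)\|^2\le\Lambda u^2h^{-2}e^{-u^2/(16h^2)}\le1$. In both cases,
\[
u^2\|\psi'(yu)\|^2\le1+32b^2h^{-1}\E w(\lambda u+h\xi).
\]
Integration by parts and the Cauchy--Schwarz inequality give
\[
\E w(Y_j)=\E w(\xi)-\int_{-b}^bw'e_j\le2b+3+b\sqrt\Lambda\,\|\mu_j\|.
\]
Insert these bounds in \eqref{eq:scale} with $u=X(j)$, and sum over $j$:
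\[
\E\sup_{|s-1|\le\eta}\|\Psi_3(sX)-\Psi_3(X)\|^2\le C\eta^2b^3h^{-1}\big(d+\sqrt{\Lambda d}\,\|\mu\|\big)\le Cb^5\big(d^{1/4}+\|\mu\|\big).
\]
Since $\|\mu\|/d^{1/4}\to\infty$ and $b=\sqrt{\log d}$, the right side is $o(\|\mu\|^2)$. Markov's inequality gives the remaining hypothesis of Lemma \ref{lem:hilbert}.
\end{proof}

\end{document}
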